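\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\TMD}{\mathrm{TMD}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\gN}{\mathcal{N}}
\DeclareMathOperator{\mex}{mex}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Averaging over Layers: A Short Proof of the Stability of\\ Graph Neural Networks under Tree Mover's Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization guarantees for graph neural networks often start from a Lipschitz bound in a metric on graphs. Chuang and Jegelka proved such a bound for the Graph Isomorphism Network (GIN) and their Tree Mover's Distance (TMD): if the depth weights are ratios of neighboring entries of Pascal's triangle, the product of the layers' Lipschitz constants is a Lipschitz constant for the network. We give a short proof with the same weights and the same constant. Its one observation is that, at every depth, the tree distance dominates an \emph{average} of embedding distances over the layers. This follows from a single induction along the definition of TMD, and the binomial coefficients enter only as the numbers of terms being averaged. We also show that a zero-bias condition implicit in the original proof cannot be omitted, and we extend the bound to arbitrary biases.
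\end{abstract}

\section{Introduction}

Predicting how a graph neural network (GNN) behaves on new data requires a distance under which nearby graphs receive nearby outputs. The Tree Mover's Distance of \citet{chuang2022tree} compares two graphs by nested optimal transport (OT) between their computation trees. The main theorem about it \citep[Theorem 8]{chuang2022tree} says that an $L$-layer GIN \citep{xu2019powerful} is Lipschitz in this distance, with a constant that depends on neither the sizes nor the degrees of the graphs. That paper's guarantees for GNNs under perturbations and distribution shifts are derived from this theorem.

The difficulty is that the network and the distance follow different recursions. A GIN layer combines the neighbors of a node with its \emph{previous embedding}, while the tree distance combines them with its \emph{input feature}. Expanding an embedding down to the input feature therefore produces one neighbor term for each earlier layer. The original proof expands each of these terms again, merges the resulting nested sums, repeats the process, and recognizes Pascal's triangle in the coefficients.

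We leave the earlier layers unexpanded and bound their average. Index the layers by subsets $S\subseteq\{0,\dots,L-1\}$, letting $S$ stand for the first nonnegative integer that it misses. The earlier layers called by the $m$-element subsets are then precisely those indexed by the $(m-1)$-element subsets. Hence the averages satisfy the recursion of the tree distance, with an inequality in place of the equality, and the theorem follows.

Our results are these:
\begin{itemize}
\item A self-contained proof of the Lipschitz theorem by one induction, with no expansion of the trees and no computation of coefficients (Appendices~\ref{app:prelim} and~\ref{app:main});
\item A counterexample when the layers do not fix the origin, and a bound for all Lipschitz layers that follows from the same induction.
\end{itemize}

\section{Related Works}

\paragraph{Tree and Forest Distances}
The distance and the theorem are due to \citet{chuang2022tree}. Our starting point, inequality~\eqref{eq:telescope} below, is also theirs, including the idea of using one transport plan for all layers; we reprove it. Our contribution is Lemma~\ref{lem:avg}, which replaces the repeated expansions that make up the rest of their argument. The bijection behind that lemma is a form of the textbook counting proof of the hockey-stick identity.

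\citet{vasileiou2024covered} define a forest distance by padding the computation trees and matching two entire forests at once. They show that sum-aggregation networks are Lipschitz in it and that it is equivalent to TMD, with the equivalence proof written for unit weights. \citet{vasileiou2025node} treat node and link prediction with a similar unrolling distance, including a Lipschitz bound with binomial level weights. Among later work, this is the closest to the exact theorem. Reaching TMD by that route takes a padding construction, an estimate along a global matching, and a proof that the global minimum agrees with nested OT. Our argument works on the recursive definition and needs none of these three steps.

\paragraph{Lipschitz Bounds for General Message Passing}
\citet{davidson2025holder} prove by induction on the layers that a broad class of networks is Lipschitz in TMD, on graphs of bounded size with features in a compact set. \citet{maskey2026expressivity} give an explicit constant for general message and update functions, which carries an extra factor $2^L$. \citet{boker2023fine} and \citet{rauchwerger2025generalization} prove Lipschitz bounds for related hierarchical OT metrics under normalized aggregation. These results cover other architectures, but they do not recover the exact inequality for GIN.

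\section{Background on Optimal Transport}

Fix two finite undirected graphs $G_a=(V_a,E_a)$ and $G_b=(V_b,E_b)$. A node $v$ has a feature $x_v\in\mathbb R^p$ and a set of neighbors $\gN(v)$. For padding we use a \emph{blank node} $\circ$, which belongs to neither graph and has $x_\circ=0$ and $\gN(\circ)=\emptyset$. A \emph{cost} is a nonnegative function $c(u,v)$ of $u\in V_a\cup\{\circ\}$ and $v\in V_b\cup\{\circ\}$. Inequalities between costs are meant pointwise.

Given $A\subseteq V_a$ and $B\subseteq V_b$, pad the smaller set with copies of $\circ$ to get lists $a_1,\dots,a_n$ and $b_1,\dots,b_n$. A \emph{plan} between $A$ and $B$ is a nonnegative $n\times n$ matrix $\gamma$ whose rows and columns sum to $1$. The unnormalized transport cost is
\[
\OT_c(A,B)=\min_\gamma\,\langle c,\gamma\rangle,
\qquad
\langle c,\gamma\rangle=\sum_{i,k}\gamma_{ik}\,c(a_i,b_k),
\]
and it is $0$ when both sets are empty. The same definition applies to multisets of trees, padded with \emph{blank trees}, that is, single nodes with feature $0$.

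\section{Tree Mover's Distance: A Recursion on Pairs of Nodes}

The \emph{computation tree} $T_v^1$ is a single node with feature $x_v$. The tree $T_v^{m+1}$ has a root with feature $x_v$ and one subtree $T_{v'}^m$ for each $v'\in\gN(v)$. Note that every $T_\circ^m$ is the blank tree.

\begin{definition}[Tree Distance and TMD \citep{chuang2022tree}]
Let $w$ be a positive weight function. Let $T,T'$ be rooted trees with root features $x,x'$, let $\mathcal T,\mathcal T'$ be the multisets of subtrees at the children of their roots, and let $\ell$ be the larger of their numbers of levels. Then
\[
\TD_w(T,T')=\|x-x'\|+w(\ell)\,\OT_{\TD_w}(\mathcal T,\mathcal T'),
\]
where the second term is absent if $\ell=1$. Writing $t_m(u,v)=\TD_w(T_u^m,T_v^m)$, the tree mover's distance is $\TMD_w^m(G_a,G_b)=\OT_{t_m}(V_a,V_b)$.
\end{definition}

In terms of nodes, the definition reads
\begin{equation}\label{eq:rec}
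t_1(u,v)=\|x_u-x_v\|,
\qquad
t_{m+1}(u,v)=\|x_u-x_v\|+w(m+1)\,\OT_{t_m}\big(\gN(u),\gN(v)\big).
\end{equation}
Indeed, if $u$ or $v$ has a neighbor, its tree has all $m+1$ levels because the graphs are undirected. If neither has one, the transport term is zero. We use nothing about TMD beyond~\eqref{eq:rec}, not even that it is a pseudometric.

\section{Layer Averages and Stability of Graph Neural Networks}

\subsection{Lipschitz Constant of GIN}

As in \citep{chuang2022tree}, an $L$-layer GIN with parameter $\epsilon>0$ starts from $z_v^{(0)}=x_v$ and computes
\[
z_v^{(l)}=\phi^{(l)}\Big(z_v^{(l-1)}+\epsilon\sum_{v'\in\gN(v)}z_{v'}^{(l-1)}\Big)\quad(1\le l\le L),
\qquad
h(G)=\phi^{(L+1)}\Big(\sum_{v\in V}z_v^{(L)}\Big).
\]
Each $\phi^{(l)}$ is a $K_l$-Lipschitz map between normed spaces. The norms and dimensions are arbitrary.

\begin{theorem}[Lipschitz Constant of GIN {\citep[Theorem 8]{chuang2022tree}}]\label{thm:main}
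Suppose that $\phi^{(l)}(0)=0$ for $1\le l\le L$, and let
\begin{equation}\label{eq:w}
w(m+1)=\epsilon\binom{L}{m-1}\Big/\binom{L}{m}\qquad(1\le m\le L).
\end{equation}
Then for any two graphs $G_a,G_b$,
\[
\|h(G_a)-h(G_b)\|\le\Big(\prod_{l=1}^{L+1}K_l\Big)\,\TMD_w^{L+1}(G_a,G_b).
\]
\end{theorem}

The weights~\eqref{eq:w} are the original ones, $w(l)=\epsilon P_{L+1}^{l-1}/P_{L+1}^{l}$ with $P_{L+1}^l=\binom{L}{l-1}$, listed over the range $2\le l\le L+1$ that $\TMD_w^{L+1}$ uses. For $L=4$ they are $4\epsilon,\frac32\epsilon,\frac23\epsilon,\frac14\epsilon$ from the root down.

The condition $\phi^{(l)}(0)=0$ is not printed in \citep{chuang2022tree}, but the proof there uses it: padding nodes are taken both to contribute zero to every sum and to obey the update rule. Section~\ref{sec:bias} shows that the inequality is false without the condition, and gives the bound that holds in general.

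The theorem comes from the following lemma. We may assume that every $K_l$ is positive, by increasing it slightly and passing to the limit. Put $z_\circ^{(l)}=0$, and define the normalized embedding distances
\[
\delta_l(u,v)=\|z_u^{(l)}-z_v^{(l)}\|/C_l,
\qquad C_0=1,\quad C_l=K_1\cdots K_l.
\]
For a finite set $S$ of integers, $\mex S$ is the least nonnegative integer not in $S$.

\begin{lemma}[Layer Averaging]\label{lem:avg}
Under the hypotheses of Theorem~\ref{thm:main}, for $0\le m\le L$,
\[
\sum_{\substack{S\subseteq\{0,\dots,L-1\}\\ |S|=m}}\delta_{\mex S}\;\le\;\binom{L}{m}\,t_{m+1}.
\]
\end{lemma}

The sum has $\binom Lm$ terms, so the tree distance dominates their average. For $L=3$, the four inequalities are
\[
\delta_0\le t_1,\qquad
\frac{\delta_0+\delta_0+\delta_1}{3}\le t_2,\qquad
\frac{\delta_0+\delta_1+\delta_2}{3}\le t_3,\qquad
\delta_3\le t_4,
\]
and each is proved from the one before it. In general, the case $m=L$ is $\delta_L\le t_{L+1}$, which is the theorem for a pair of nodes. Summing it along an optimal plan gives the theorem for graphs.

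\paragraph{Tightness}
The constant cannot be lowered. Let every $\phi^{(l)}$ be the identity on $\mathbb R$, and let $G_a,G_b$ be $\Delta$-regular graphs on $n$ nodes with constant features $1$ and $2$. The outputs differ by $n(1+\epsilon\Delta)^L$. On $V_a\times V_b$, \eqref{eq:rec} and~\eqref{eq:w} give $\binom Lm t_{m+1}=\binom Lm+\epsilon\Delta\binom L{m-1}t_m$. Hence $t_{L+1}=(1+\epsilon\Delta)^L$ there, and Theorem~\ref{thm:main} holds with equality.

\subsection{Stability of GNNs with Biases}\label{sec:bias}

Take $L=1$, $\phi^{(1)}(y)=y+b$ with $b>0$, and $\phi^{(2)}(y)=y$. Let $G_a$ be one isolated node and $G_b$ two isolated nodes, all with feature $1$. Then $K_1K_2=1$ and $\TMD_w^2(G_a,G_b)=1$ for every $w$, yet the outputs differ by $1+b$. A bound for arbitrary layers must therefore depend on their biases.

Biases matter only when a node is matched with a blank. For $r>0$, let $d_r(u,v)=\max(\|x_u-x_v\|,r)$ if exactly one of $u,v$ is blank, and let $d_r(u,v)=\|x_u-x_v\|$ otherwise. Write $\TMD_{w,r}$ for the distance obtained by replacing $\|x_u-x_v\|$ with $d_r(u,v)$ in~\eqref{eq:rec}.

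\begin{proposition}[Arbitrary Biases]\label{prop:bias}
For any Lipschitz layers, the weights~\eqref{eq:w}, and any $r>0$,
\[
\|h(G_a)-h(G_b)\|\le
\Big(\prod_{l=1}^{L+1}K_l+\frac1r\sum_{l=1}^{L}\|\phi^{(l)}(0)\|\prod_{i=l+1}^{L+1}K_i\Big)\,
\TMD_{w,r}^{L+1}(G_a,G_b).
\]
\end{proposition}

If all node features have norm at least $r$, then $\TMD_{w,r}=\TMD_w$. Thus, for one-hot features or the constant feature $1$, every GIN is Lipschitz in the unmodified distance. If instead the nested optimal plans for $\TMD_w^{L+1}(G_a,G_b)$ can be chosen never to match a node with a blank, the two distances agree on this pair for every $r$. Letting $r\to\infty$ then gives the constant of Theorem~\ref{thm:main}, whatever the biases are.

\section{Conclusion}

The Lipschitz theorem for TMD is the last of $L+1$ inequalities, each of which bounds an average of embedding distances by a tree distance. This accounts for the weights: each is $\epsilon$ times the ratio of the numbers of terms in two consecutive averages. The message passing layers enter the induction through one inequality only, so biases can be handled by changing that inequality alone.

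\begin{thebibliography}{8}

\bibitem[B\"oker et~al.(2023)]{boker2023fine}
Jan B\"oker, Ron Levie, Ningyuan Huang, Soledad Villar, and Christopher Morris.
\newblock Fine-grained expressivity of graph neural networks.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2306.03698.

\bibitem[Chuang and Jegelka(2022)]{chuang2022tree}
Ching-Yao Chuang and Stefanie Jegelka.
\newblock Tree Mover's Distance: Bridging graph metrics and stability of graph neural networks.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2210.01906.

\bibitem[Davidson and Dym(2025)]{davidson2025holder}
Yair Davidson and Nadav Dym.
\newblock On the H\"older stability of multiset and graph neural networks.
\newblock In \emph{International Conference on Learning Representations}, 2025. arXiv:2406.06984.

\bibitem[Maskey et~al.(2026)]{maskey2026expressivity}
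Sohir Maskey, Raffaele Paolino, Fabian Jogl, Gitta Kutyniok, and Johannes~F. Lutzeyer.
\newblock Graph representational learning: When does more expressivity hurt generalization?
\newblock In \emph{International Conference on Learning Representations}, 2026. arXiv:2505.11298.

\bibitem[Rauchwerger et~al.(2025)]{rauchwerger2025generalization}
Levi Rauchwerger, Stefanie Jegelka, and Ron Levie.
\newblock Generalization, expressivity, and universality of graph neural networks on attributed graphs.
\newblock In \emph{International Conference on Learning Representations}, 2025. arXiv:2411.05464.

\bibitem[Vasileiou et~al.(2024)]{vasileiou2024covered}
Antonis Vasileiou, Ben Finkelshtein, Floris Geerts, Ron Levie, and Christopher Morris.
\newblock Covered Forest: Fine-grained generalization analysis of graph neural networks.
\newblock \emph{arXiv preprint arXiv:2412.07106}, 2024.

\bibitem[Vasileiou et~al.(2025)]{vasileiou2025node}
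Antonis Vasileiou, Timo Stoll, and Christopher Morris.
\newblock Understanding generalization in node and link prediction.
\newblock \emph{arXiv preprint arXiv:2507.00927}, 2025.

\bibitem[Xu et~al.(2019)]{xu2019powerful}
Keyulu Xu, Weihua Hu, Jure Leskovec, and Stefanie Jegelka.
\newblock How powerful are graph neural networks?
\newblock In \emph{International Conference on Learning Representations}, 2019.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Preliminaries}\label{app:prelim}

\paragraph{Sums along a Plan}
Let $\gamma$ be any plan between $A$ and $B$. Its rows and columns sum to $1$, and $z_\circ^{(j)}=0$, so
\begin{equation}\label{eq:sum}
\Big\|\sum_{u\in A}z_u^{(j)}-\sum_{v\in B}z_v^{(j)}\Big\|
=\Big\|\sum_{i,k}\gamma_{ik}\big(z_{a_i}^{(j)}-z_{b_k}^{(j)}\big)\Big\|
\le C_j\,\langle\delta_j,\gamma\rangle.
\end{equation}

\paragraph{Telescoping the Layers}
Since $\phi^{(j+1)}(0)=0$, the blank node obeys the update rule too. Let $\gamma$ be any plan between $\gN(u)$ and $\gN(v)$. The Lipschitz property of $\phi^{(j+1)}$, the triangle inequality and~\eqref{eq:sum} give
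\[
\delta_{j+1}(u,v)\le\delta_j(u,v)+\epsilon\,\langle\delta_j,\gamma\rangle .
\]
Adding these inequalities over $0\le j<l$, we get
\begin{equation}\label{eq:telescope}
\delta_l(u,v)\le\|x_u-x_v\|+\epsilon\sum_{0\le j<l}\langle\delta_j,\gamma\rangle
\qquad(0\le l\le L).
\end{equation}

\subsection{Layer Averaging and the Lipschitz Bound}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
We induct on $m$. The case $m=0$ is $\delta_0=t_1$. For $1\le m\le L$, let $S$ and $R$ range over the subsets of $\{0,\dots,L-1\}$ of sizes $m$ and $m-1$.

If $0\le j<\mex S$, then deleting $j$ from $S$ leaves a set $R$ with $\mex R=j$. Every $R$ arises exactly once in this way, namely from $j=\mex R\le m-1$ and $S=R\cup\{j\}$.

Choose a plan $\gamma$ between $\gN(u)$ and $\gN(v)$ that is optimal for $t_m$, and sum~\eqref{eq:telescope} with $l=\mex S$ over all $S$. By the correspondence just described, then the induction hypothesis, and finally \eqref{eq:rec} and~\eqref{eq:w},
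\begin{align*}
\sum_{S}\delta_{\mex S}(u,v)
&\le\binom Lm\|x_u-x_v\|+\epsilon\,\Big\langle\sum_{R}\delta_{\mex R},\,\gamma\Big\rangle\\
&\le\binom Lm\|x_u-x_v\|+\epsilon\binom L{m-1}\langle t_m,\gamma\rangle
=\binom Lm\,t_{m+1}(u,v).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $m=L$, the only set is $S=\{0,\dots,L-1\}$, so the lemma gives $\delta_L\le t_{L+1}$. Apply~\eqref{eq:sum} to a plan $\gamma$ between $V_a$ and $V_b$ that is optimal for $t_{L+1}$:
\[
\|h(G_a)-h(G_b)\|\le K_{L+1}C_L\,\langle\delta_L,\gamma\rangle
\le K_{L+1}C_L\,\TMD_w^{L+1}(G_a,G_b).\qedhere
\]
\end{proof}

\subsection{Arbitrary Biases}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Keep $z_\circ^{(l)}=0$ and assume again that every $K_l$ is positive. Put $\beta_l=\|\phi^{(l)}(0)\|/r$, and now normalize $\delta_l$ by $C_0=1$ and $C_l=K_lC_{l-1}+\beta_l$. Inequality~\eqref{eq:sum} is unaffected.

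At layer $j+1$, the blank node deviates from the update rule by the vector $-\phi^{(j+1)}(0)$. This changes $z_u^{(j+1)}-z_v^{(j+1)}$ only if exactly one of $u,v$ is blank, and in that case $\|\phi^{(j+1)}(0)\|\le\beta_{j+1}d_r(u,v)$. So for every plan $\gamma$ between $\gN(u)$ and $\gN(v)$,
\[
\delta_{j+1}(u,v)\le
\frac{K_{j+1}C_j}{C_{j+1}}\Big(\delta_j(u,v)+\epsilon\langle\delta_j,\gamma\rangle\Big)
+\frac{\beta_{j+1}}{C_{j+1}}\,d_r(u,v).
\]
The two coefficients are nonnegative and sum to $1$. Starting from $\delta_0\le d_r$, induction on $l$ therefore gives
\[
\delta_l(u,v)\le d_r(u,v)+\epsilon\sum_{0\le j<l}\langle\delta_j,\gamma\rangle ,
\]
which is~\eqref{eq:telescope} with $d_r(u,v)$ in place of $\|x_u-x_v\|$. Both proofs in Appendix~\ref{app:main} apply with the same replacement, the base case being $\delta_0\le d_r$. They give the constant $K_{L+1}C_L$, and solving the recursion for $C_L$ yields the stated expression.
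\end{proof}

\end{document}
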